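\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Finite energy of the optimal state in the LQ-problem for composite systems of PDEs with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a control operator is not admissible, square integrable controls may drive the state out of the energy space. In the existing Linear-Quadratic (LQ) theories for parabolic and for composite parabolic/hyperbolic systems, the \emph{optimal} control never does so. We show that this is not a general fact. For exponentially stable systems with bounded observation, we prove that the optimal state is a $C_0$-semigroup as soon as the controllability Gramian $W$ satisfies $\int_0^1\|e^{At}W\|\,dt<\infty$. The algebraic Riccati equation, posed on the closed-loop domain, then has a unique stabilizing solution. The condition is also necessary if the system splits into a part with a singular estimate and an exactly observed group with admissible control. Two thermoelastic models on smooth bounded domains, controlled through the boundary temperature, have opposite behaviour. For a hinged Kirchhoff plate whose edge moment, thermal part included, vanishes, and with the energy as state cost, generic optimal trajectories have infinite energy at a dense set of times. For a clamped body in dimension $d\ge2$, with discounted cost, the optimal state is a semigroup, although the control is not admissible and the system lies outside the Acquistapace--Bucci--Lasiecka class.
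\end{abstract}

\section*{Introduction}

{\bf Historical background and motivation. }
The feedback solution of the LQ-problem for $y'=Ay+Bu$ rests on the fact that the optimal state defines a strongly continuous semigroup $\Phi(t)$ on the state space $Y$. The two classical theories obtain this fact for different reasons. In the hyperbolic theory $B$ is \emph{admissible}, so that every $L^2$ control produces a continuous state \cite{flt}. In the parabolic theory this may fail, as it does for the heat equation with Dirichlet control. There, the optimality system is smoothing, and a bootstrap restores the continuity of the optimal state \cite{lt-book}. The bootstrap only needs a \emph{singular estimate} $\|e^{At}B\|\le Nt^{-\gamma}$ with $\gamma<1$, which several coupled systems enjoy \cite{al,las,bl}.

Acquistapace, Bucci and Lasiecka \cite{abl05,abl} went beyond singular estimates by means of a decomposition on some interval $(0,T)$,
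\begin{equation}\label{e:FG}
\begin{gathered}
B^*e^{A^*t}x=F(t)x+G(t)x,\qquad x\in\cD(A^*),\\
\|F(t)\|_{\cL(Y,U)}\le Nt^{-\gamma},\qquad G(\cdot)\in\cL(Y,L^p(0,T;U)).
\end{gathered}
\end{equation}
They require \eqref{e:FG} for \emph{every} finite $p$, together with some fractional regularity of the control and observation operators, and they obtain a complete Riccati theory. Uniqueness and the generator of $\Phi(t)$ were later studied in the same class \cite{ab1,ab2}. Among the abstract theories, that of well-posed linear systems \cite{mik} assumes admissibility. That of operator nodes \cite{os} (see also \cite{reis}) describes the optimal cost without it, but does not decide whether the optimal closed loop generates a semigroup.

The natural exponent for a hyperbolic component, however, is $p=2$. With this value, \eqref{e:FG} contains both classical theories, and neither of the two reasons for continuity is available. We are led to ask: \emph{does the optimal state of a composite system always have finite energy, and if not, what decides?} To our knowledge this question has not been addressed.

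\medskip
{\bf Present work. }
The answer to the first part is negative. The answer to the second involves the controllability Gramian
$W=\int_0^\infty e^{As}BB^*e^{A^*s}\,ds$,
which is an unbounded operator if $B$ is not admissible. For exponentially stable dynamics and bounded observations we prove the following.
\begin{enumerate}
\item[(i)] An integrable singular estimate for $e^{At}W$, in place of $e^{At}B$, yields the optimal state semigroup and the Riccati equation on its domain (Theorem~\ref{t:main}). This one condition covers all the classes just described in which $\Phi(t)$ is known to be a semigroup.
\item[(ii)] Suppose the system splits into a part with a singular estimate and a group with admissible control. Then the condition amounts to boundedness of the cross Gramian of the two parts. It is necessary whenever the group is exactly observed (Theorem~\ref{t:split}).
\item[(iii)] The decomposition \eqref{e:FG} by itself guarantees a semigroup exactly when $p\ge2$ and $\gamma+1/p<1$ (Corollary~\ref{c:threshold}).
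\item[(iv)] The thermoelastic plate of \cite{abl} is a counterexample once its clamped edge is replaced by a hinged edge with $\Delta w+\theta=0$. For observations bounded below and generic initial data, the optimal temperature leaves every space $H^{-s}(\Omega)$, $s<1/2$, at a dense set of times (Theorem~\ref{t:plate}). The exponent $1/2$ is sharp.
\item[(v)] The Lam\'e system of thermoelasticity in dimension $d\ge2$, clamped and with discounted cost, satisfies the Gramian condition. Yet it admits no decomposition in the range of (iii) (Theorem~\ref{t:body}).
\end{enumerate}
Both models satisfy \eqref{e:FG} with $\gamma=4/5$ and $p=2$. Thus the sizes of $F$ and $G$ do not determine the outcome.

Several ingredients are borrowed. The variational scheme is that of \cite{lt-book,abl}. Splittings of thermoelastic semigroups into an analytic part and a group go back to \cite{hpl,lt-struct}, and the change of unknown in Section~\ref{ss:body} is modelled on the decoupling of \cite{hpl}. Sylvester equations between a parabolic and a conservative generator are used in \cite{dlm} to stabilize cascades. The mechanism behind (iv) is a classical one: a jump of temperature on a stress-free boundary emits a stress wave of comparable size \cite{dan}.

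\medskip
{\bf Paper outline. }
Section~\ref{s:one} contains the setting and the abstract results. Sufficiency of the Gramian condition is proved in Section~\ref{s:two}, and its necessity for split systems in Section~\ref{s:three}. Section~\ref{s:four} treats the two thermoelastic models. Corollary~\ref{c:threshold} is proved in the Appendix.

\section{The mathematical problem. Main results}\label{s:one}

Let $Y$, $U$, $Z$ be separable complex Hilbert spaces, and consider
\begin{equation}\label{e:state}
y'(t)=Ay(t)+Bu(t),\quad t>0,\qquad y(0)=x\in Y.
\end{equation}

\begin{assumption}\label{h:basic}
$A$ generates a $C_0$-semigroup on $Y$ with $\|e^{At}\|\le Me^{-\omega t}$, $\omega>0$, and $B\in\cL(U,Y_{-1})$, where $Y_{-1}=[\cD(A^*)]'$.
\end{assumption}

For $u\in L^2(0,\infty;U)$ the solution of \eqref{e:state} is
\[
y(t)=e^{At}x+Lu(t),\qquad Lu(t)=\int_0^te^{A(t-s)}Bu(s)\,ds.
\]
It is continuous in $Y_{-1}$, and pointwise values always refer to this representative.

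\begin{problem}[The optimal control problem]
Given $R\in\cL(Y,Z)$ and $x\in Y$, minimize over $u\in L^2(0,\infty;U)$ the functional
\[
J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt .
\]
\end{problem}

In every case considered below we shall verify that
\begin{equation}\label{e:Lbdd}
L\in\cL\big(L^2(0,\infty;U),L^2(0,\infty;Y)\big).
\end{equation}
There is then a unique optimal pair $(\hat u,\hat y)$. We write $\Phi(t)x=\hat y(t;x)\in Y_{-1}$ and $Q=R^*R$, and we introduce the optimal cost operator
\[
Px=\int_0^\infty e^{A^*t}Q\hat y(t;x)\,dt .
\]

We use the algebraic Riccati equation (ARE) on the closed-loop domain, as in \cite{flt} and in the second form of \cite[Statement S7]{abl}. A \emph{stabilizing solution} is a pair $(\Pi,A_\Pi)$, where $\Pi=\Pi^*\in\cL(Y)$, $A_\Pi$ generates an exponentially stable $C_0$-semigroup on $Y$, and for all $x,z\in\cD(A_\Pi)$
\begin{gather}
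\Pi x\in\cD(A^*),\qquad A_\Pi x=Ax-BB^*\Pi x\quad\text{in }Y_{-1},\label{e:loop}\\
(A^*\Pi x,z)+(x,A^*\Pi z)-(B^*\Pi x,B^*\Pi z)+(Rx,Rz)=0.\label{e:are}
\end{gather}

For $x\in\cD(A^*)$ let $\Psi x=B^*e^{A^*\cdot}x$. The Gramian $W\in\cL(\cD(A^*),Y_{-1})$ is defined by $\langle Wx,z\rangle=(\Psi x,\Psi z)_{L^2(0,\infty;U)}$. Set
\[
\kappa(t)=\sup\big\{|\langle Wx,e^{A^*t}z\rangle|:\ x,z\in\cD(A^*),\ \|x\|_Y,\|z\|_Y\le1\big\}\in[0,\infty].
\]
This is the norm of $e^{At}W$ as an operator in $Y$.

\begin{assumption}[Gramian condition]\label{h:gram}
$\int_0^1\kappa(t)\,dt<\infty$.
\end{assumption}

The converse result concerns systems with the following structure.

\begin{assumption}[Split systems]\label{h:split}
$Y=Y_1\times Y_2$, $A=\operatorname{diag}(A_1,A_2)$ and $B=(B_1,B_2)$, where
\begin{description}
\item[(i)] $\|e^{A_1t}B_1\|_{\cL(U,Y_1)}\le Nt^{-\gamma}$ for $0<t\le1$, with some $\gamma\in(1/2,1)$;
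\item[(ii)] $e^{A_2t}$ is a group and $B_2$ is admissible, that is, $\Psi_2=B_2^*e^{A_2^*\cdot}$ extends to an element of $\cL(Y_2,L^2(0,\infty;U))$.
\end{description}
\end{assumption}

Requiring $\gamma>1/2$ is no restriction, since $\gamma$ can be increased. The \emph{cross Gramian} of a split system is
\[
X\xi=\int_0^\infty e^{A_1s}B_1(\Psi_2\xi)(s)\,ds,\qquad X\in\cL\big(Y_2,[\cD(A_1^*)]'\big).
\]
We say that $R$ \emph{observes the group exactly} if, for some $c>0$,
\begin{equation}\label{e:obs}
\int_0^\infty\|Re^{At}(0,\xi)\|^2dt\ge c\,\|\xi\|^2\qquad\forall\xi\in Y_2 .
\end{equation}
Every $R$ that is bounded below has this property.

\subsection{Statement of the main results}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{h:basic} and \ref{h:gram}, the following hold for every $R\in\cL(Y,Z)$.
\begin{enumerate}
\item[S1.] Property \eqref{e:Lbdd} holds, so that each $x\in Y$ has a unique optimal pair.
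\item[S2.] $\Phi(t)$ is an exponentially stable $C_0$-semigroup on $Y$.
\item[S3.] If $A_P$ is its generator, $(P,A_P)$ is the only stabilizing solution of the ARE.
\item[S4.] For $x\in\cD(A_P)$ one has $\hat u(t)=-B^*P\Phi(t)x$, $t\ge0$. The right hand side extends continuously to a map from $Y$ into $L^2(0,\infty;U)$, which gives $\hat u$ for all $x\in Y$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:split}
Under Assumptions~\ref{h:basic} and \ref{h:split}, property \eqref{e:Lbdd} holds and the following are equivalent:
\begin{enumerate}
\item[(a)] $X\in\cL(Y_2,Y_1)$;
\item[(b)] the Gramian condition holds;
\item[(c)] $\Phi(t)$ is a $C_0$-semigroup on $Y$ for every bounded observation $R$;
\item[(d)] $\Phi(t)$ is a $C_0$-semigroup on $Y$ for one bounded $R$ satisfying \eqref{e:obs}.
\end{enumerate}
Suppose that they fail and that $R$ satisfies \eqref{e:obs}. Then the ARE has no stabilizing solution. Moreover, there is $t_0\in(0,\infty]$ such that, for all $x$ in a residual subset of $Y$,
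\[
\{t\in(0,t_0):\ \hat y(t;x)\notin Y\}\quad\text{is a dense $G_\delta$ subset of }(0,t_0).
\]
If $e^{A_1t}$ is compact for $t>0$, one can take $t_0=\infty$.
\end{theorem}

\begin{corollary}\label{c:threshold}
Let $0<\gamma<1$ and $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $p\ge2$ and $\gamma+1/p<1$, Assumption~\ref{h:basic} and \eqref{e:FG} imply the Gramian condition.
\item[(ii)] For any other pair $(\gamma,p)$ there is a system with $U=\mathbb C$ which satisfies Assumption~\ref{h:basic}, \eqref{e:FG} and \eqref{e:Lbdd}, and for which, with $R=I$, some optimal states leave $Y$.
\end{enumerate}
\end{corollary}

\begin{remark}
(i) The exceptional times in Theorem~\ref{t:split} form a null set, because $\hat y\in L^2(0,\infty;Y)$.

(ii) Admissible systems, systems with a singular estimate and the class of \cite{abl} all fall under Corollary~\ref{c:threshold}(i). Theorem~\ref{t:main} does not assert the further conclusions of \cite{abl} on $B^*P$ and on the ARE over $\cD(A)$. These can fail already for admissible control operators; see \cite{wz}.

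(iii) We do not claim that the Gramian condition is necessary outside the class of split systems.
\end{remark}

\subsection{Notation}
We abbreviate $L^r(0,\infty;H)$ as $L^r(H)$. Inner products are written $(\cdot,\cdot)$ and duality pairings $\langle\cdot,\cdot\rangle$. The letters $C,c$ denote positive constants.

If a Hilbert space $V$ is continuously embedded in a Hilbert space $H$, we set $\|v\|_V=\infty$ for $v\in H\setminus V$. Closed balls of $V$ are closed in $H$, so this extended norm is lower semicontinuous on $H$. In particular, a continuous $H$-valued function which is essentially bounded in $V$ on an interval satisfies the same bound at every point of that interval.

\section{The input-to-state map and the optimal state semigroup}\label{s:two}

\subsection{Preliminary results}
In this subsection Assumption~\ref{h:basic} and \eqref{e:Lbdd} are in force. For $f\in L^2(Y)$ put
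\[
q_f(t)=\int_t^\infty e^{A^*(r-t)}f(r)\,dr .
\]
Fubini's theorem gives $L^*f=B^*q_f$ for $f\in L^2(\cD(A^*))$. Hence $L^*$ commutes with left translations. Replacing $f$ by $m(m-A^*)^{-1}f$ and letting $m\to\infty$, we also get
\begin{equation}\label{e:Lstar}
L^*f=B^*q_f\qquad\text{if }f\in L^2(Y)\text{ and }q_f\in C([0,\infty);\cD(A^*)).
\end{equation}

The operator $\Lambda=I+L^*QL$ is coercive on $L^2(U)$. So for $h\in L^2(Y)$ the system
\begin{equation}\label{e:opt}
y=h+Lu,\qquad u=-L^*Qy
\end{equation}
has a unique solution, and $y=\cO h$ with $\cO=I-L\Lambda^{-1}L^*Q\in\cL(L^2(Y))$. For $h=e^{A\cdot}x$, \eqref{e:opt} is the optimality system, and it gives
\[
(Px,z)=(Q\hat y(\cdot;x),\hat y(\cdot;z))_{L^2(Y)}+(\hat u(\cdot;x),\hat u(\cdot;z))_{L^2(U)}.
\]
Thus $P=P^*\in\cL(Y)$ and $(Px,x)=J(\hat u)$.

For each $t\ge0$ we have $\hat y(t+\cdot)=e^{A\cdot}\hat y(t)+L\hat u(t+\cdot)$. Therefore $e^{A\cdot}\hat y(t)\in L^2(Y)$, even if $\hat y(t)\notin Y$. The translated pair solves \eqref{e:opt}, and so
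\begin{equation}\label{e:restart}
\hat y(t+\cdot)=\cO\big[e^{A\cdot}\hat y(t)\big].
\end{equation}

The next lemma collects standard arguments in the form we need.

\begin{lemma}\label{l:equiv}
The following are equivalent:
\begin{enumerate}
\item[(i)] there is $\tau>0$ such that $\hat y(\cdot;x)\in L^\infty(0,\tau;Y)$ for all $x\in Y$;
\item[(ii)] $\Phi(t)$ is an exponentially stable $C_0$-semigroup on $Y$;
\item[(iii)] the ARE has a stabilizing solution.
\end{enumerate}
If they hold, so do statements S3 and S4 of Theorem~\ref{t:main}.
\end{lemma}

\begin{proof}
Under \eqref{e:loop} we have $(\Pi A_\Pi x,z)=(x,A^*\Pi z)-(B^*\Pi x,B^*\Pi z)$. Hence \eqref{e:are} is then equivalent to
\begin{equation}\label{e:are2}
A^*\Pi x+\Pi A_\Pi x+Qx=0,\qquad x\in\cD(A_\Pi).
\end{equation}

(i)$\Rightarrow$(ii). By the closed graph theorem and lower semicontinuity, $\|\Phi(t)x\|\le C\|x\|$ on $[0,\tau]$. Being continuous in $Y_{-1}$, $\Phi(\cdot)x$ is weakly continuous in $Y$ there. By \eqref{e:restart}, $\Phi(t)$ is a semigroup of bounded operators. A weakly continuous semigroup is strongly continuous, and one with orbits in $L^2(Y)$ is exponentially stable \cite[Theorems I.5.8 and V.1.8]{en}.

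(ii)$\Rightarrow$(iii). Let $x\in\cD(A_P)$. Integration by parts in the definition of $P$ gives $Px=-{A^*}^{-1}(Qx+PA_Px)$, which is \eqref{e:are2}. Thus $q_{Q\hat y}=P\Phi(\cdot)x$ is continuous in $\cD(A^*)$, and \eqref{e:Lstar} yields S4. Since $\hat u$ is continuous, we may differentiate $\hat y$ at $t=0$ in $Y_{-1}$, which gives \eqref{e:loop}.

(iii)$\Rightarrow$(i). For $x\in\cD(A_\Pi)$ let $y=e^{A_\Pi\cdot}x$, $q=\Pi y$ and $u=-B^*q$. By \eqref{e:are2}, $q$ is continuous in $\cD(A^*)$ and $q'=-A^*q-Qy$. As $q$ is bounded, $q=q_{Qy}$. By \eqref{e:loop} and \eqref{e:Lstar}, $(u,y)$ solves \eqref{e:opt} with $h=e^{A\cdot}x$. Hence $e^{A_\Pi t}x=\Phi(t)x$ and $\Pi x=Px$, and by density these hold for all $x\in Y$. This proves (i), and also uniqueness.
\end{proof}

\subsection{The kernel of $LL^*$. Proof of Theorem~\ref{t:main}}

\begin{proposition}[Statement S1 of Theorem~\ref{t:main}]\label{p:kernel}
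Under Assumptions~\ref{h:basic} and \ref{h:gram}, \eqref{e:Lbdd} holds, and $LL^*$ is an integral operator whose kernel satisfies
\[
\|k(t,r)\|_{\cL(Y)}\le(1+M^2)\,\kappa(|t-r|).
\]
\end{proposition}

\begin{proof}
Since $\kappa(t+s)\le Me^{-\omega s}\kappa(t)$, the function $\kappa$ is finite on $(0,\infty)$, is bounded away from $t=0$ and decays exponentially. In particular $\kappa\in L^1(0,\infty)$. Let $E(t)\in\cL(Y)$ be the extension of $e^{At}W$. It is strongly continuous for $t>0$, because $E(t+s)=e^{As}E(t)$.

For $x,z\in\cD(A^*)$ and $r<t$, write $\int_0^r=\int_{-\infty}^r-\int_{-\infty}^0$ to obtain
\[
\int_0^r\big(B^*e^{A^*(r-s)}x,B^*e^{A^*(t-s)}z\big)\,ds=\big([E(t-r)-E(t)e^{A^*r}]x,z\big).
\]
Define $k(t,r)=E(t-r)-E(t)e^{A^*r}$ for $r<t$, and $k(t,r)=k(r,t)^*$ for $r>t$. This kernel has the stated bound. For $f,g\in C_c((0,\infty);\cD(A^*))$, Fubini's theorem gives
\[
(B^*q_f,B^*q_g)_{L^2(U)}=\int_0^\infty\!\!\int_0^\infty(k(t,r)f(r),g(t))\,dr\,dt .
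\]
By Young's inequality, $\|B^*q_f\|_{L^2(U)}\le C\|f\|_{L^2(Y)}$. Since $\int_0^\infty\langle Lu,f\rangle\,dt=(u,B^*q_f)_{L^2(U)}$, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $LL^*=T_1+T_2$, where $T_1$ has the kernel $k$ restricted to $|t-r|<\delta$. For small $\delta$, the operator $T_1Q$ has norm at most $1/2$ on both $L^2(Y)$ and $L^\infty(Y)$. Since $\kappa\in L^1\cap L^2(\delta,\infty)$, $T_2$ maps $L^2(Y)$ into $L^2(Y)\cap L^\infty(Y)$. By \eqref{e:opt},
\[
\hat y=\sum_{j\ge0}(-T_1Q)^j\big[e^{A\cdot}x-T_2Q\hat y\big],
\]
and the series converges in both spaces. So $\hat y\in L^\infty(Y)$, and Lemma~\ref{l:equiv} gives S2--S4.
\end{proof}

\section{The cross Gramian and the loss of finite energy}\label{s:three}

Assumptions~\ref{h:basic} and \ref{h:split} are in force in this section. The subscripts $1$ and $2$ refer to the two components.

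\subsection{The singular part of the optimal state}
With $\eta=\omega/2$ we have $\|e^{A_1t}B_1\|\le Ct^{-\gamma}e^{-\eta t}$ for all $t>0$. Direct integration and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{e:est}
\|e^{A_1t}W_1\|_{\cL(Y_1)}\le Ct^{1-2\gamma}e^{-\eta t},\qquad
\|e^{A_1t}X\|_{\cL(Y_2,Y_1)}\le Ct^{1/2-\gamma}e^{-\eta t}.
\end{equation}
By admissibility, $W_2$ is bounded and $L_2$ maps $L^2(U)$ boundedly into $C_b([0,\infty);Y_2)$. Proposition~\ref{p:kernel} applies to each component separately, and so \eqref{e:Lbdd} holds.

The operator $X$ maps $\cD(A_2^*)$ continuously into $Y_1$, since $\Psi_2\xi$ is bounded for $\xi\in\cD(A_2^*)$. Integrating the derivative of $(\Psi_2\xi(s),\Psi_1z(s))$ for smooth $\xi,z$, and using density, we obtain the Sylvester equation
\begin{equation}\label{e:sylv}
(X\xi,A_1^*z)+\langle XA_2^*\xi,z\rangle=-(B_2^*\xi,B_1^*z),\qquad\xi\in\cD(A_2^*),\ z\in\cD(A_1^*).
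\end{equation}
From now on $f=Q\hat y=(f_1,f_2)$, and $q=q_f=(q_1,q_2)$ is the adjoint state.

\begin{lemma}\label{l:singular}
Let $I\subset(0,\infty)$ be an open interval, and suppose that $\hat y\in L^r(I;Y)$ for some $r>1/(2-2\gamma)$. Then
\[
\hat y_1(t)+Xq_2(t)\in Y_1\qquad\text{for every }t\in I.
\]
\end{lemma}

\begin{proof}
Suppose first that $f_2$ is replaced by a function in $C_c((0,\infty);\cD({A_2^*}^2))$. Then $q_2'=-A_2^*q_2-f_2$, and \eqref{e:sylv} gives
\[
(Xq_2)'=A_1Xq_2+B_1L_2^*f_2-Xf_2 .
\]
Consequently
\[
(L_1L_2^*f_2)(t)=Xq_2(t)-e^{A_1t}Xq_2(0)+\int_0^te^{A_1(t-s)}Xf_2(s)\,ds .
\]
For fixed $t$, each term is continuous in $f_2\in L^2(Y_2)$ with values in $[\cD(A_1^*)]'$. So the identity holds for the actual $f_2$. Since $\hat u=-L_1^*f_1-L_2^*f_2$, we find
\[
\hat y_1(t)+Xq_2(t)=e^{A_1t}\big[x_1+Xq_2(0)\big]-\int_0^te^{A_1(t-s)}Xf_2(s)\,ds-(L_1L_1^*f_1)(t).
\]

The first two terms on the right belong to $Y_1$ for $t>0$, because the second bound in \eqref{e:est} is square integrable. By Proposition~\ref{p:kernel}, the kernel of $L_1L_1^*$ is bounded by $C|t-s|^{1-2\gamma}e^{-\eta|t-s|}$, and $(2\gamma-1)r'<1$. Apply H\"older's inequality on $I$ and the Cauchy--Schwarz inequality outside $I$. This shows that the last term is locally essentially bounded in $Y_1$ on $I$, and hence lies in $Y_1$ at every point of $I$.
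\end{proof}

\subsection{The range of the adjoint state}
We now show that optimality does not regularize $q_2(t)$. Define $S(t)\in\cL(Y_2)$ by $S(t)\xi=q_2(t;(0,\xi))$.

\begin{lemma}\label{l:fredholm}
Let $R$ satisfy \eqref{e:obs}. There is $t_0\in(0,\infty]$ such that $S(t)$ is a Fredholm operator for $0\le t<t_0$. If $e^{A_1t}$ is compact for $t>0$, this holds with $t_0=\infty$.
\end{lemma}

\begin{proof}
Let $x=(0,\xi)$. We have $(S(0)\xi,\xi)=J(\hat u)$ and
\[
\|Re^{A\cdot}x\|_{L^2(Z)}\le\|R\hat y\|_{L^2(Z)}+\|RL\|\,\|\hat u\|_{L^2(U)}\le CJ(\hat u)^{1/2}.
\]
So $S(0)$ is coercive by \eqref{e:obs}. Moreover
\[
\|e^{A_2^*t}S(t)\xi-S(0)\xi\|=\Big\|\int_0^te^{A_2^*s}f_2(s)\,ds\Big\|\le C\sqrt t\,\|\xi\|.
\]
As $e^{A_2^*t}$ is invertible, $S(t)$ is invertible for small $t$.

Now assume compactness and fix $t$. The operators $K(s)\xi=e^{A_1s}\hat y_1(t)=e^{A_1s}L_1\hat u(t)$ satisfy
\[
\|K(s)\|_{\cL(Y_2,Y_1)}\le Cs^{1/2-\gamma}e^{-\eta s},\qquad K(s)=e^{A_1s/2}K(s/2).
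\]
Each $K(s)$, $s>0$, is therefore compact. By dominated convergence, $\xi\mapsto K(\cdot)\xi$ sends weakly null sequences to null sequences of $L^2(Y_1)$, so it is compact too.

Let $\Theta(t)\in\cL(Y_2)$ be given by $\Theta(t)\xi=\hat y_2(t)$. Formula \eqref{e:restart} reads
\[
\hat y(t+\cdot\,;(0,\xi))=\hat y(\,\cdot\,;(0,\Theta(t)\xi))+\cO(K(\cdot)\xi,0).
\]
Hence $S(t+s)\equiv S(s)\Theta(t)$ modulo compact operators, for all $s\ge0$. The case $s=0$ identifies $\Theta(t)$, and we obtain
\[
S(t+s)\equiv S(s)S(0)^{-1}S(t).
\]
The Fredholm property thus propagates from small times to all times.
\end{proof}

\begin{lemma}\label{l:generic}
Let $R$ satisfy \eqref{e:obs}. Let $V$ be a Hilbert space with continuous embeddings $Y_1\subset V\subset[\cD(A_1^*)]'$, and suppose that $X\notin\cL(Y_2,V)$. Then for each $t\in(0,t_0)$ the set $\{x\in Y:Xq_2(t;x)\in V\}$ is meagre in $Y$.
\end{lemma}

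\begin{proof}
By the closed graph theorem, $X^{-1}(V)$ is a proper subspace of $Y_2$. It is dense, as it contains $\cD(A_2^*)$. It cannot contain a closed subspace of finite codimension, for it would then be closed. In particular it does not contain the range of $S(t)$.

The set in question is therefore a proper subspace of $Y$. It is the union of the closed sets $\{x:\|Xq_2(t;x)\|_V\le m\}$, $m\in\mathbb N$, which must have empty interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
If (a) holds, then
\begin{multline*}
\langle Wx,e^{A^*t}z\rangle=\langle W_1x_1,e^{A_1^*t}z_1\rangle+(Xx_2,e^{A_1^*t}z_1)\\
+(x_1,Xe^{A_2^*t}z_2)+(W_2x_2,e^{A_2^*t}z_2).
\end{multline*}
By \eqref{e:est}, $\kappa(t)\le Ct^{1-2\gamma}$ on $(0,1]$, which gives (b). Theorem~\ref{t:main} gives (b)$\Rightarrow$(c), and the choice $R=I$ gives (c)$\Rightarrow$(d).

Suppose now that (a) fails and that $R$ satisfies \eqref{e:obs}. By Lemma~\ref{l:generic} with $V=Y_1$, for $x$ in a residual set we have $Xq_2(t;x)\notin Y_1$ at all rational $t\in(0,t_0)$. Fix such an $x$. If $\hat y$ were bounded in $Y$ on an open subinterval of $(0,t_0)$, Lemma~\ref{l:singular} would give $Xq_2(t)\in Y_1$ throughout it, a contradiction.

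So the relatively closed sets $\{t\in(0,t_0):\|\hat y(t)\|_Y\le m\}$ are nowhere dense. By Baire's theorem, the complement of their union is a dense $G_\delta$ set. In particular (d) fails, and by Lemma~\ref{l:equiv} the ARE has no stabilizing solution.
\end{proof}

\section{Illustrations}\label{s:four}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$, and let $U=L^2(\Gamma)$. We denote by $A_D$ the operator $-\Delta$ with Dirichlet conditions, and by $D$ the harmonic extension. The following facts are classical; see \cite[Chapter 3]{lt-book}:
\begin{itemize}
\item $D^*A_D=-\partial_\nu$ on $\cD(A_D)$;
\item $A_D^\sigma D\in\cL(U,L^2(\Omega))$ for $\sigma<1/4$;
\item $\cD(A_D^{s/2})=H^s(\Omega)$ and $\cD(A_D^{1+s/2})=H^{2+s}(\Omega)\cap H^1_0(\Omega)$ for $0\le s<1/2$.
\end{itemize}

We also need boundary layers. Fix $\chi\in C_c^\infty([0,1))$ with $\chi(0)=0$ and $\chi'(0)=1$. For small $h>0$, the function $\chi_h=h\chi(\operatorname{dist}(\cdot,\Gamma)/h)$ is smooth, and
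\begin{equation}\label{e:layer}
\chi_h|_\Gamma=0,\qquad\partial_\nu\chi_h=-1,\qquad\|\chi_h\|_{H^r(\Omega)}\le C_rh^{3/2-r}\quad(r\ge0).
\end{equation}

\subsection{A hinged thermoelastic plate with boundary thermal control}
Let $\rho>0$ and consider
\begin{equation}\label{e:plate}
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0&\text{in }\Omega\times(0,\infty),\\
\theta_t-\Delta\theta-\Delta w_t=0&\text{in }\Omega\times(0,\infty),\\
w=0,\quad\Delta w+\theta=0,\quad\theta=u&\text{on }\Gamma\times(0,\infty).
\end{cases}
\end{equation}
The quantity $\Delta w+\theta$ is the bending moment of \cite{lag}, with its lower order curvature term omitted. The state $y=(w,w_t,\theta)$ belongs to $Y=\cD(A_D)\times H^1_0(\Omega)\times L^2(\Omega)$, with the energy norm
\[
\|y\|^2=\|\Delta w\|^2+\|w_t\|^2+\rho\|\nabla w_t\|^2+\|\theta\|^2 .
\]

\begin{theorem}\label{t:plate}
System \eqref{e:plate} satisfies Assumption~\ref{h:basic} and \eqref{e:Lbdd}, and every $L^2$ control gives $\theta(t)\in H^{-s}(\Omega)$ for all $t\ge0$ and all $s>1/2$. Let $R\in\cL(Y,Z)$ be bounded below, for instance $R=I$. Then for each $t>0$,
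\begin{equation}\label{e:blow}
\hat\theta(t;x)\notin\bigcup_{0\le s<1/2}H^{-s}(\Omega)
\end{equation}
for a residual set of $x\in Y$. Moreover, for $x$ in a residual set, \eqref{e:blow} holds on a dense $G_\delta$ set of times $t\in(0,\infty)$. The ARE has no stabilizing solution.
\end{theorem}

\begin{proof}
{\bf 1. Explicit decomposition. }
Let $A_D\varphi_n=k_n^2\varphi_n$, with $(\varphi_n)$ an orthonormal basis, and put
\[
\beta_n=-\partial_\nu\varphi_n,\qquad\mu_n=k_n^2(1+\rho k_n^2)^{-1/2}=k_n/\sqrt\rho+o(1).
\]
Test \eqref{e:plate} with $\varphi_n$. In the orthonormal coordinates $y_n=(k_n^2w_n,(1+\rho k_n^2)^{1/2}w_n',\theta_n)$ we get
\[
y_n'=\mathbf A_ny_n+(u,\beta_n)\,\mathbf e,\qquad
\mathbf A_n=\begin{pmatrix}0&\mu_n&0\\-\mu_n&0&\mu_n\\0&-\mu_n&-k_n^2\end{pmatrix},\qquad
\mathbf e=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
Thus $Bu=(0,0,A_DDu)$. The operator $A^{-1}B$ is bounded, because $\mathbf A_n^{-1}\mathbf e=-k_n^{-2}(1,0,1)$.

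We drop the index $n$ for a moment. The characteristic polynomial
\[
\pi(\lambda)=\lambda^3+k^2\lambda^2+2\mu^2\lambda+\mu^2k^2
\]
is stable by the Routh--Hurwitz criterion. For fixed real $\delta$ we have $k^{-4}\pi(-k^2+\delta)\to\delta-1/\rho$ as $n\to\infty$. This locates one root, and the sum and product of the roots then locate the others:
\[
\lambda^0=-k^2+\frac1\rho+o(1),\qquad\lambda^\pm=\pm i\mu-\frac1{2\rho}+o(1).
\]
Corresponding eigenvectors are
\[
v^0=\Big(\frac{\mu^2}{(\lambda^0)^2+\mu^2},\frac{\mu\lambda^0}{(\lambda^0)^2+\mu^2},1\Big),\qquad
v^\pm=\Big(\frac\mu{\lambda^\pm},1,-\frac\mu{\lambda^\pm+k^2}\Big).
\]
They converge to the basis $\mathbf e$, $(\mp i,1,0)$. It follows that $e^{At}$ is exponentially stable.

Since $k(\mathbf e-v^0)\to(0,\rho^{-1/2},0)$, we have
\[
\mathbf e=\alpha^0v^0+k^{-1}(\alpha^+v^++\alpha^-v^-),\qquad\alpha^0\to1,\quad\alpha^\pm\to\frac1{2\sqrt\rho}.
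\]
For $n\ge n_0$, with $n_0$ large, we take $\alpha^0v^0,\alpha^\pm v^\pm$ as a new basis. This is an isomorphic change of the state variable, so it does not alter the control problem. The new coordinates satisfy
\[
(z_n^0)'=\lambda_n^0z_n^0+(u,\beta_n),\qquad(z_n^\pm)'=\lambda_n^\pm z_n^\pm+k_n^{-1}(u,\beta_n).
\]
Let $Y_1$ consist of the coordinates $z_n^0$; we identify it with the closed span of $(\varphi_n)_{n\ge n_0}$ in $L^2(\Omega)$. Let $Y_2$ consist of the $z_n^\pm$ and of the blocks with $n<n_0$.

\smallskip
{\bf 2. Verification of Assumption~\ref{h:split}. }
The operator $A_1$ is a bounded diagonal perturbation of $-A_D$, and $B_1$ is the projection of $A_DD$. Hence $e^{A_1t}$ is compact for $t>0$, and (i) holds with $\gamma=4/5$.

On the coordinates $z^\pm$, the operator $A_2$ is a bounded perturbation of $\pm i(A_D/\rho)^{1/2}$, and $B_2^*=-\partial_\nu A_D^{-1/2}$. Finite energy solutions of the Dirichlet wave equation have normal derivative in $L^2(0,T;L^2(\Gamma))$, continuously with respect to the data \cite{llt}. Admissibility is preserved by bounded perturbations of the generator \cite[Section 5.4]{tw}. This gives (ii).

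For $1/2<s\le1$ the function $\|A_D^{-s/2}e^{A_1t}B_1\|$ is square integrable, which proves the assertion on arbitrary controls.

\smallskip
{\bf 3. Unboundedness of the cross Gramian. }
For $0\le s<1/2$ let $V_s$ be the completion of $Y_1$ in the norm $\|A_D^{-s/2}\cdot\|$. Suppose that $X\in\cL(Y_2,V_s)$.

Take smooth functions $\phi,z$ which vanish on $\Gamma$ and are orthogonal to $\varphi_n$ for $n<n_0$. Let $\xi\in Y_2$ have the coordinates $z_n^+=k_n(\phi,\varphi_n)$, all others being zero. Then \eqref{e:sylv} gives
\[
|(\partial_\nu\phi,\partial_\nu z)_{L^2(\Gamma)}|\le C\big(\|\phi\|_{H^1}\|z\|_{H^{2+s}}+\|\phi\|_{H^2}\|z\|_{H^s}\big).
\]
Choose $\phi=\chi_{h^2}$ and $z=\chi_h$, with their components along $\varphi_n$, $n<n_0$, removed. The removed parts are $O(h^{3/2})$ in every Sobolev norm. By \eqref{e:layer}, the left hand side tends to $|\Gamma|$ as $h\to0$, whereas the right hand side is $O(h^{1/2-s})$. Therefore
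\begin{equation}\label{e:Xunb}
X\notin\cL(Y_2,V_s),\qquad0\le s<1/2.
\end{equation}

\smallskip
{\bf 4. Conclusion. }
Since $\|e^{A_1\cdot}B_1\|\in L^{6/5}(0,\infty)$, Young's inequality gives $\hat y_1\in L^3(Y_1)$. Also $\hat y_2\in L^2(Y_2)\cap L^\infty(Y_2)$. As $3>5/2=1/(2-2\gamma)$, Lemma~\ref{l:singular} applies with $I=(0,\infty)$.

Moreover $\theta_n=\alpha_n^0z_n^0+O(|z_n^+|+|z_n^-|)$, and $\hat y_2(t)\in Y_2$. Thus for all $t>0$ and $0\le s<1/2$,
\[
\hat\theta(t)\in H^{-s}(\Omega)\iff\hat y_1(t)\in V_s\iff Xq_2(t)\in V_s.
\]
Apply Lemma~\ref{l:generic}, with $t_0=\infty$ and \eqref{e:Xunb}, along a sequence $s_j\uparrow1/2$. This proves the claim for fixed $t$.

For a residual set of $x$, \eqref{e:blow} then holds at all positive rational times. The set of times where it holds is $G_\delta$ by lower semicontinuity. The last assertion follows from Lemma~\ref{l:equiv}.
\end{proof}

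\begin{remark}
Replacing the condition $\Delta w+\theta=0$ by $\Delta w=0$ leaves $A$ unchanged, and turns $\mathbf e$ into $(0,-\mu k^{-2},1)=v^0+O(k^{-2})$. Then $B_2$ is bounded and the whole system has a singular estimate, in agreement with the account of the hinged case in \cite{abl}. The loss of finite energy is thus caused by the thermal part of the edge moment.
\end{remark}

\subsection{A clamped thermoelastic body with boundary thermal control}\label{ss:body}
Let $\cE=a\Delta+b\nabla\dv$, with $a,b>0$, and consider
\begin{equation}\label{e:body}
\begin{cases}
w_{tt}=\cE w-\nabla\theta,\qquad\theta_t=\Delta\theta-\dv w_t&\text{in }\Omega\times(0,\infty),\\
w=0,\qquad\theta=u&\text{on }\Gamma\times(0,\infty).
\end{cases}
\end{equation}
The state space is $Y=H^1_0(\Omega)^d\times L^2(\Omega)^d\times L^2(\Omega)$, with the energy norm. The free dynamics is a contraction semigroup $e^{A_0t}$, and its trajectories satisfy
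\begin{equation}\label{e:energy}
\|y(t)\|^2+2\int_0^t\|\nabla\theta\|^2\,ds=\|y(0)\|^2 .
\end{equation}
This semigroup need not be exponentially stable, so we insert a discount factor $e^{-2\delta t}$, $\delta>0$, in the cost. In the variables $e^{-\delta t}(y,u)$ this gives the problem of Section~\ref{s:one} with $A=A_0-\delta$.

Green's formula gives $B^*(w,v,\theta)=-\partial_\nu\theta$. It also gives $A_0^*=\mathcal JA_0\mathcal J$, where $\mathcal J(w,v,\theta)=(w,-v,\theta)$. Since $\theta\in\cD(A_D)$ on $\cD(A_0^*)$, Assumption~\ref{h:basic} holds.

\begin{theorem}\label{t:body}
For every $\delta>0$, system \eqref{e:body} satisfies $\kappa(t)\le Ct^{-4/5}$ for $0<t\le1$. Hence Theorem~\ref{t:main} applies to it, with any bounded observation. On the other hand, $B$ is not admissible, and no decomposition \eqref{e:FG} with $p>2$ exists.
\end{theorem}

The proof shows that the rough part of the heat flux belongs to
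\[
\cH_T=L^2(0,T;L^2(\Gamma))\cap H^1(0,T;H^{-1}(\Gamma)),
\]
and that Dirichlet data in this space are harmless for the heat equation.

That rough part is described by the operator $\cN\in\cL(L^2(\Omega)^d,H^{-1/2}(\Gamma))$,
\[
\langle\cN v,h\rangle=-(v,\nabla Dh).
\]
For $v\in H^1_0(\Omega)^d$ we have
\begin{equation}\label{e:N}
\cN v=D^*\dv v=\partial_\nu\phi,\quad\phi=-A_D^{-1}\dv v,\qquad\|\cN v\|_{L^2(\Gamma)}\le C\|v\|_{H^1}.
\end{equation}
We shall use the hidden regularity of the Lam\'e system \cite[Chapter IV]{lions}: solutions of $w_{tt}=\cE w+f$, $w|_\Gamma=0$, satisfy
\begin{equation}\label{e:hidden}
\|\nabla w\|_{L^2(0,T;L^2(\Gamma))}\le C_T\big(\|w(0)\|_{H^1}+\|w_t(0)\|+\|f\|_{L^2(0,T;L^2(\Omega))}\big).
\end{equation}

\begin{proposition}\label{p:trace}
For smooth solutions of $w_{tt}=\cE w+f$, $w|_\Gamma=0$, the norm $\|\cN w_t\|_{\cH_T}$ is bounded by a constant times the right hand side of \eqref{e:hidden}.
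\end{proposition}

\begin{proof}
{\bf 1. The time derivative. }
Let $v\in\cD(\cE)=(H^2\cap H^1_0)(\Omega)^d$ and $h\in C^\infty(\Gamma)$. The field $\nabla Dh$ is harmonic and divergence free, so
\[
\langle\cN\cE v,h\rangle=-\big(a\,\partial_\nu v+b\,\nu\dv v,\nabla Dh\big)_{L^2(\Gamma)}.
\]
The Dirichlet-to-Neumann map has order one, whence $\|\nabla Dh\|_{L^2(\Gamma)}\le C\|h\|_{H^1(\Gamma)}$. Therefore
\begin{equation}\label{e:NE}
\|\cN\cE v\|_{H^{-1}(\Gamma)}\le C\|\nabla v\|_{L^2(\Gamma)}.
\end{equation}
With \eqref{e:hidden}, this bounds $\cN w_{tt}=\cN\cE w+\cN f$ in $L^2(0,T;H^{-1}(\Gamma))$.

\smallskip
{\bf 2. A stationary estimate. }
For $\tau\ge1$ and $v\in\cD(\cE)$ put
\[
[v]=\|v\|+\tau^{-1}\|(\cE+\tau^2)v\|,\qquad m_\tau=\sup_{v\ne0}\frac{\|\cN v\|_{L^2(\Gamma)}}{[v]}.
\]
We claim that $m_\tau$ is bounded in $\tau$. All constants in this step are independent of $\tau$.

Elliptic regularity, and \eqref{e:hidden} applied to $e^{i\tau t}v$, give
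\[
\|v\|_{H^j}\le C\tau^j[v]\quad(j=1,2),\qquad\|\nabla v\|_{L^2(\Gamma)}\le C\tau[v].
\]
In particular $m_\tau<\infty$ by \eqref{e:N}. From $\tau^2\cN v=\cN(\cE+\tau^2)v-\cN\cE v$ and \eqref{e:NE} we get
\begin{equation}\label{e:minus}
\|\cN v\|_{H^{-1}(\Gamma)}\le C\tau^{-1}[v].
\end{equation}

Write $v=v'+v''$, where $v'$ is the projection of $v$ on the eigenspaces of $-\cE$ with eigenvalues at most $4\tau^2$. Then $v'$ is smooth, $[v']\le[v]$, and the spectral theorem gives
\[
\|v''\|_{H^1}\le C[v],\qquad\|(\cE+\tau^2)v'\|_{H^1}\le C\tau^2[v].
\]
Let $\cT$ be a smooth vector field on $\overline\Omega$ tangent to $\Gamma$. Then $\cT v'\in\cD(\cE)$. Since $\cE\cT-\cT\cE$ has order two, $[\cT v']\le C\tau[v]$.

Let $\phi=-A_D^{-1}\dv v'$, so that $\|\phi\|_{H^2}\le C\|v'\|_{H^1}$. The function $\cT\phi$ vanishes on $\Gamma$, and $\Delta\cT\phi=\dv\cT v'+r$ with $\|r\|\le C\|v'\|_{H^1}$. Hence $\partial_\nu\cT\phi=\cN\cT v'+D^*r$. The difference $\cT\partial_\nu\phi-\partial_\nu\cT\phi$ contains only first derivatives of $\phi$. Consequently
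\[
\|\cT\cN v'\|_{L^2(\Gamma)}\le\|\cN\cT v'\|_{L^2(\Gamma)}+C\|v'\|_{H^1}\le C(m_\tau+1)\tau[v].
\]
Finitely many such fields span the tangent spaces of $\Gamma$. So $\|\cN v'\|_{H^1(\Gamma)}\le C(m_\tau+1)\tau[v]$.

Interpolating with \eqref{e:minus} for $v'$, we find $\|\cN v'\|_{L^2(\Gamma)}\le C(m_\tau+1)^{1/2}[v]$. By \eqref{e:N}, $\|\cN v''\|_{L^2(\Gamma)}\le C[v]$. Thus $m_\tau\le C(m_\tau+1)^{1/2}$, which proves the claim.

\smallskip
{\bf 3. Return to the time domain. }
It remains to bound $\cN w_t$ in $L^2(0,T;L^2(\Gamma))$. By Duhamel's formula, Minkowski's inequality and density, it suffices to treat $f=0$ and data which are finite sums of eigenfunctions.

Take $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,T]$, and let $v(\tau)$ be the Fourier transform in time of $\psi w$. Then $-(\cE+\tau^2)v(\tau)$ is the transform of $2\psi'w_t+\psi''w$. Using Step 2 for $|\tau|\ge1$ and \eqref{e:N} for $|\tau|<1$, we obtain
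\[
|\tau|\,\|\cN v(\tau)\|_{L^2(\Gamma)}\le C\big(|\tau|\,\|v(\tau)\|+\|v(\tau)\|_{H^1}+\|(\cE+\tau^2)v(\tau)\|\big).
\]
Plancherel's theorem and conservation of energy conclude the proof.
\end{proof}

Let $F_0(t)=D^*A_De^{-A_Dt}$. Since $A_D^{1/5}D$ is bounded,
\begin{equation}\label{e:F0}
\|F_0(t)\|\le Ct^{-4/5},\qquad\|F_0(t)D\|\le Ct^{-3/5}.
\end{equation}

\begin{lemma}\label{l:heat}
For $\zeta\in\cD(A_D)$ and $g\in\cH_1$,
\[
\Big|\int_0^1(F_0(s)\zeta,g(s))\,ds\Big|\le C\|\zeta\|_{L^2(\Omega)}\|g\|_{\cH_1}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=\sum_{j\ge0}\zeta_j$ and $g=\sum_{l\ge0}g_l$. Here we use the spectral projections of $A_D^{1/2}$ and of $(I-\Delta_\Gamma)^{1/2}$, respectively, on the intervals $(0,2)$, $[2,4)$, $[4,8),\dots$

Let $\sigma\in\{0,1\}$. We have $\|e^{-A_Ds}\zeta_j\|_{H^m}\le C2^{jm}e^{-c4^js}\|\zeta_j\|$ for $m\le3$. The trace inequality $\|\partial_\nu\phi\|_{H^\sigma(\Gamma)}^2\le C\|\phi\|_{H^{\sigma+1}}\|\phi\|_{H^{\sigma+2}}$ then gives
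\[
\int_0^1\|F_0(s)\zeta_j\|_{H^\sigma(\Gamma)}\,ds\le C2^{j(\sigma-1/2)}\|\zeta_j\|.
\]
On the other hand, $\sup_s\|g_l(s)\|^2\le\|g_l\|^2+2\|g_l\|\,\|g_l'\|$, with norms in $L^2(0,1;U)$ on the right. Hence
\[
\sup_s\|g_l(s)\|_{H^{-\sigma}(\Gamma)}\le C2^{-l(\sigma-1/2)}\|g_l\|_{\cH_1}.
\]
Take $\sigma=0$ if $j\ge l$, and $\sigma=1$ otherwise. The pair $(j,l)$ then contributes at most $C2^{-|j-l|/2}\|\zeta_j\|\,\|g_l\|_{\cH_1}$. Both decompositions are orthogonal, so Young's inequality for sequences gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:body}]
{\bf 1. Explicit decomposition. }
It suffices to consider $z$ in the core $\bigcap_m\cD({A_0^*}^m)$. Then $(w,w_t,\theta)=e^{A_0t}\mathcal Jz$ is smooth, and $\Psi_0z:=B^*e^{A_0^*\cdot}z=-\partial_\nu\theta$.

Set $\phi=-A_D^{-1}\dv w_t$ and $\zeta=\theta-\phi$. Then $\zeta_t=-A_D\zeta-\phi_t$ and $\|\zeta(0)\|\le C\|z\|$. The divergence of the elastic equation gives $\Delta\phi_t=\Delta((a+b)\dv w-\theta)$. Since $\phi_t$ and $\theta$ vanish on $\Gamma$,
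\[
\phi_t=(a+b)\dv w-\theta-(a+b)D(\dv w|_\Gamma).
\]
Using \eqref{e:N} we obtain
\begin{equation}\label{e:three}
\Psi_0z(t)=\underbrace{F_0(t)\zeta(0)}_{Fz}\;\underbrace{-\int_0^tF_0(t-s)\phi_t(s)\,ds}_{G_1z}\;\underbrace{-\,\cN w_t(t)}_{G_2z}.
\end{equation}

By \eqref{e:energy}, both \eqref{e:hidden} and Proposition~\ref{p:trace} apply with $f=-\nabla\theta$. We combine them with \eqref{e:F0} and Young's inequality, noting that $t^{-3/5}\in L^{3/2}(0,2)$. This gives
\begin{equation}\label{e:three-est}
\|Fz(t)\|\le Ct^{-4/5}\|z\|,\qquad\|G_1z\|_{L^6(0,2;U)}+\|G_2z\|_{\cH_2}\le C\|z\|.
\end{equation}

\smallskip
{\bf 2. The Gramian estimate. }
Let $x,z$ be in the core, with $\|x\|,\|z\|\le1$, and let $0<t\le1$. We must bound
\[
\langle Wx,e^{A^*t}z\rangle=\int_0^\infty e^{-\delta(2s+t)}\big(\Psi_0x(s),\Psi_0z(s+t)\big)\,ds .
\]
By \eqref{e:three-est} and contractivity, $\Psi_0x$ and $\Psi_0z$ are bounded in $L^2(r,r+1;U)$, uniformly in $r\ge1$. So the integral over $(1,\infty)$ is $O(1)$. The integral over $(0,1)$ splits into three parts.
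\begin{itemize}
\item The pairing of $(G_1+G_2)x$ with $\Psi_0z(\cdot+t)$ is $O(t^{-4/5})$, by the Cauchy--Schwarz inequality.
\item The pairing of $Fx$ with $(F+G_1)z(\cdot+t)$ is $O(t^{-4/5})$, by H\"older's inequality with exponents $6/5$ and $6$.
\item The pairing of $Fx$ with $G_2z(\cdot+t)$ is $O(1)$, by Lemma~\ref{l:heat} with $g(s)=e^{-2\delta s}G_2z(s+t)$.
\end{itemize}
Hence $\kappa(t)\le Ct^{-4/5}$.

\smallskip
{\bf 3. Failure of admissibility. }
Suppose that $B$ is admissible. Then \eqref{e:three}, \eqref{e:three-est} and density show that $F_0(\cdot)\in\cL(L^2(\Omega),L^2(0,1;U))$, and the same follows on $(0,\infty)$. A Laplace transform gives
\[
\|\partial_\nu\phi\|_{L^2(\Gamma)}\le C\lambda^{-1/2}\|(\lambda+A_D)\phi\|,\qquad\phi\in\cD(A_D),\ \lambda>0.
\]
By \eqref{e:layer}, this is false for $\phi=\chi_h$, $\lambda=h^{-2}$ and small $h$.

\smallskip
{\bf 4. Failure of \eqref{e:FG} for $p>2$. }
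Suppose that \eqref{e:FG} holds with $p>2$. We may assume $p\le6$ and $T\le1$. On $I=(T/2,T)$, \eqref{e:three} then gives $\|\cN w_t\|_{L^p(I;U)}\le C\|z\|$.

For $h\in C^\infty(\Gamma)$, the scalar function $\ell(t)=(w_t(t),\nabla Dh)$ therefore satisfies
\[
\|\ell\|_{L^p(I)}\le C\|z\|\,\|h\|_{L^2(\Gamma)},\qquad\|\ell\|_{H^1(I)}\le C\|z\|\,\|h\|_{H^1(\Gamma)}.
\]
Let $\vartheta=2/(p+2)<1/2$. By the Gagliardo--Nirenberg inequality and density,
\[
|(w_t(T),\nabla Dh)|\le C\|z\|\,\|h\|_{L^2(\Gamma)}^{1-\vartheta}\|h\|_{H^1(\Gamma)}^{\vartheta}\qquad\forall z\in Y.
\]

Take $\theta(0)=0$. By Duhamel's formula and \eqref{e:energy}, the map $(w,w_t)(0)\mapsto(w,w_t)(T)$ differs from a unitary operator by at most $\sqrt{T/2}<1$ in norm. It is thus invertible, and we may arrange $w_t(T)=\nabla Dh$ with $\|z\|\le C\|\nabla Dh\|$. It follows that
\[
\|h\|_{H^{1/2}(\Gamma)}\le C\big(\|\nabla Dh\|+\|h\|_{L^2(\Gamma)}\big)\le C\|h\|_{L^2(\Gamma)}^{1-\vartheta}\|h\|_{H^1(\Gamma)}^{\vartheta}.
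\]
As $d\ge2$, this fails for high eigenfunctions of $\Delta_\Gamma$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Corollary~\ref{c:threshold}]
(i) By \eqref{e:FG} and the semigroup property,
\[
\|\Psi z\|_{L^p(jT/2,(j+1)T/2;U)}\le Ce^{-\omega jT/2}\|z\|,\qquad j\ge1.
\]
Since $p'\le p$ and $\gamma p'<1$, we get $\|\Psi x\|_{L^{p'}(U)}\le C\|x\|$. Also $\|\Psi z\|_{L^p(t,\infty;U)}\le Ct^{-\gamma}\|z\|$ for $0<t\le1$. H\"older's inequality gives $\kappa(t)\le Ct^{-\gamma}$.

\smallskip
(ii) Let first $p\ge2$. It suffices to treat the borderline value $\gamma=1-1/p$, since \eqref{e:FG} with $T=1$ persists when $\gamma$ increases. We use a conditional basis, in the manner of \cite{bc}.

The functions $e_k(r)=|r|^{-1/4}e^{ikr}$, $k\ge1$, form a Schauder basis of their closed span $Y_1$ in $L^2(-\pi,\pi)$ \cite{bab}. By summation by parts, $e^{A_1t}e_k=e^{-2^kt}e_k$ defines an exponentially stable $C_0$-semigroup. Put $B_1=\sum_k2^{k\gamma}e_k$. Then $A_1^{-1}B_1\in Y_1$, and
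\[
\|e^{A_1t}B_1\|\le C\sum_k2^{k\gamma}e^{-2^kt}\le Ct^{-\gamma}.
\]
Next let $Y_2=L^2(\mathbb R)$, $s=1/2-1/p$, and
\[
(A_2^*\xi)(\tau)=(i\tau-1)\xi(\tau),\qquad B_2^*\xi=\int_{\mathbb R}(1+|\tau|)^{-s}\xi(\tau)\,d\tau .
\]
The function $e^t\Psi_2\xi(t)$ is the restriction of an element of $H^s(\mathbb R)\subset L^2\cap L^p$ of norm at most $C\|\xi\|$. So Assumptions~\ref{h:basic} and \ref{h:split} and the decomposition \eqref{e:FG} hold.

The coefficient of $e_k$ in $X\xi$ is
\[
c_k=2^{k\gamma}\int_{\mathbb R}\frac{(1+|\tau|)^{-s}\xi(\tau)}{2^k+1-i\tau}\,d\tau .
\]
Choose $\xi=m^{-1/2}\sum_{j=1}^m2^{-j/2}\mathbf 1_{\{2^j\le|\tau|<2^{j+1}\}}$, so that $\|\xi\|^2=2$. As $\xi$ is even and non-negative, only the positive real part of $(2^k+1-i\tau)^{-1}$ contributes. Keeping the term $j=k$ and using $\gamma=s+1/2$, we find $c_k\ge c\,m^{-1/2}$ for $k\le m$.

For $|r|\le1/m$ and $k\le m$ we have $\cos kr\ge1/2$. Hence
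\[
\Big\|\sum_{k\le m}c_ke_k\Big\|^2\ge c\,m\int_{|r|\le1/m}|r|^{-1/2}dr\ge c\,m^{1/2}.
\]
The partial sum projections of a Schauder basis are uniformly bounded, so $X\notin\cL(Y_2,Y_1)$. Theorem~\ref{t:split} with $R=I$ gives the claim.

Finally, let $p<2$. The system just constructed for the exponent $2$ has $\Psi\in\cL(Y,L^p(0,1;U))$, because $t^{-1/2}\in L^p(0,1)$. It therefore satisfies \eqref{e:FG} with $F=0$, whatever the value of $\gamma$.
\end{proof}

\end{document}
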